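# On the Identification Theorem for Synthetic Controls: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Sridhar, Misra and Blei (2022) justify synthetic control (SC) methods by treating each large unit as a population of individuals. Their main theorem says that one set of weights on the donors reproduces the target's untreated mean in every period. We give a three-sentence proof that uses no factor model, no conditional means, and no separate argument that the weights are constant in time. It also gives a stronger conclusion: the weights reproduce the whole joint law of causes and outcomes. One correction is unavoidable. The printed theorem only counts the donors, whereas its proof takes their equations to be linearly independent. We prove the theorem under the hypothesis that the original proof uses. With the count alone, we show that the statement is false, although it holds for almost every choice of donor populations.

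## 1 Introduction

Synthetic controls [AG03; ADH10] are a standard way to evaluate a policy adopted by a single large unit.

The usual example is California's 1988 tobacco program. An analyst fits California's earlier cigarette sales with a weighted sum of sales in other states, and uses the same sum to predict later sales without the program. California is called the *target* and the other states the *donors*.

Why should one set of weights serve in every year? Shi et al. [Shi+22, Theorem 1] answer with a model of individuals. Each state is a fixed mix of types of people, and in any year, people of the same type follow the same distribution in every state. Their proof derives a factor model for the state means and solves the donors' equations for the unknown mean of each type. It then substitutes into the target's equation and checks that the resulting coefficients do not depend on the year.

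The aim of this paper is to remove those steps. The idea is to work with the populations before taking any expectation. The model writes each group's law as its mix of types times a factor common to all groups. So we expand the target's mix in the donors' mixes and multiply by the common factor. This has three consequences.

First, it shows what the donors must supply: their mixes must span the target's mix. Having many donors does not ensure this. The populations in Table 1 satisfy all the printed assumptions, yet no weights exist.

| Group | $P(S=0)$ | $P(S=1)$ | $P(S=2)$ | Untreated mean, before | Untreated mean, after |
|---|---|---|---|---|---|
| Target | 3/10 | 1/10 | 6/10 | 1 | 1.3 |
| Donor 2 | 1/4 | 2/4 | 1/4 | 1 | 1 |
| Donor 3 | 1/5 | 3/5 | 1/5 | 1 | 1 |
| Donor 4 | 1/6 | 4/6 | 1/6 | 1 | 1 |

**Table 1:** Three types and three distinct donors with full overlap. An individual's untreated outcome is $1$ before the intervention and equals their type $S$ after it. The weights would have to sum both to $1$ and to $1.3$.

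Second, the printed assumptions do suffice when the donors' pre-intervention means are linearly independent. In that case the weights are determined by those means and the target's.

Finally, the same weights balance the average of any integrable function of the causes and the untreated outcome.

**Organization.** Section 1.1 discusses earlier work and Section 2 fixes notation. Section 3 reviews the original argument, states the assumptions and the theorem, and draws implications. Section 4 treats auxiliary covariates and Section 5 concludes. Appendix A proves the theorem. Appendix B proves the other results, none of which is used in Appendix A.

### 1.1 Related Work

This paper builds on [Shi+22], to which the model and the theorem are due.

The idea of matching distributions of types is not ours. Nazaret, Shi and Blei [NSB23, Sections 2.3 and 3.1] start from the representation of the means in [Shi+22]. They note that SC is exact if the target's distribution of causes is a convex combination of the donors', and they bound the error otherwise. Closest to our argument is Example 1 of Zhang, Liu and Zhang [ZLZ23]. They take outcome laws that are mixtures of common components and suppose that weights matching the mixing proportions exist. They deduce a mixture identity for the outcomes, and remark that higher rank makes the supposition more plausible. Both arguments begin with a mixture representation and assume the matching weights. Ours goes from the hypotheses to the conclusion without that representation. The saving over these two arguments is small, and the saving over the original proof is larger.

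Distributional conclusions have also appeared before. Kato and Ohda [KO23] state a density version of the theorem with the counting condition among its hypotheses, and [ZLZ23, Section 4.2] states a conditional version. Our comparison does not cover the derivations of those two statements. We are not aware of an earlier counterexample to the printed theorem.

Finally, span and rank conditions are familiar in factor models [ADH10; Aga+26]. Liu [Liu25] characterizes when all affine weights that fit the pre-intervention trends give the same prediction. Zeitler, Vlontzos and Gilligan-Lee [ZVG23] prove identification in a different model, using a completeness condition on proxies.

## 2 Data and Problem Formulation

### 2.1 The Observed Data

Group $1$ is the target and $D$ is a finite set of donors. Time runs over $t=1,\dots,T$, where $T=T_0+1\ge2$. Only the target is treated, and only in period $T$. We work at the population level, so the data are the mean outcomes of each group in each period.

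### 2.2 Fine-Grained Potential Outcomes

An individual has a discrete vector of unobserved causes $X$ and integrable potential outcomes $Y(0)$ and $Y(1)$. Let $P_{jt}$ be the joint law of $(X,Y(0))$ in group $j$ at time $t$, and put
$$\mu_{jt}=\mathbb E[Y_{jt}(0)]=\int y\,dP_{jt}.$$
Every $\mu_{jt}$ is observed except $\mu_{1T}$.

### 2.3 Causal Estimand

The estimand is $\tau_T=\mathbb E[Y_{1T}(1)]-\mu_{1T}$. Real numbers $(\beta_j)_{j\in D}$ are *SC weights* if
$$\mu_{1t}=\sum_{j\in D}\beta_j\,\mu_{jt}\qquad\text{for all }t\le T.\tag{1}$$
As in [Shi+22, Theorem 1], their signs are unrestricted.

## 3 A Direct Argument for SC

We recall the original route to Eq. 1, then state the assumptions, the theorem and its implications.

### 3.1 The Original Argument

Let $p_j(s)$ be the share of type $s$ in group $j$, and let $\Gamma$ be the matrix with columns $p_j$, $j\in D$. Written out, the proof in [Shi+22] has five steps.

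1. Condition on $X$ to expand $\mu_{jt}$ (their Eq. 9).
2. Sum out the causes other than the type $S$. This gives the factor form $\mu_{jt}=p_j^\top\lambda_t$, where $\lambda_t(s)=\mathbb E_t[Y(0)\mid S=s]$ (their Eq. 11).
3. Fix $t$ and solve the donors' equations: $\lambda_t=L(\mu_{jt})_{j\in D}$, where $L$ is a left inverse of $\Gamma^\top$.
4. Substitute into the target's equation and read off the weights $L^\top p_1$.
5. Check that these weights can be taken to be the same for every $t$.

The unknowns $\lambda_t$ are introduced only to be eliminated. Our proof uses neither $\lambda_t$ nor $L$, and it chooses the weights before $t$ appears.

### 3.2 Invariance Assumptions

The first two assumptions are those of [Shi+22]. They hold for all $j\in\{1\}\cup D$ and $t\le T$.

**A1. (Independent Causal Mechanism)** The law of the untreated outcome given the causes is common to all groups:
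$$P_{jt}(x,dy)=P_{jt}(x)\,P_t(dy\mid x).$$

**A2. (Stable Distributions)** The causes split as $X=(S,U)$, with
$$P_{jt}(s,u)=p_j(s)\,P_t(u\mid s).$$

Shi et al. call $S$ the minimal invariant set. We call its values *types*. Let $\mathcal S$ be the set of types that have positive probability in the target or in some donor. As in [Shi+22], it has a finite size $R$. We view each $p_j$ as a vector in $\mathbb R^{\mathcal S}$.

### 3.3 Causal Identifiability

The printed theorem has two further assumptions.

**A3. (Sufficiently Similar Donors)** $|D|\ge R$.

**A4. (Target Donors Overlap)** Every $s\in\mathcal S$ has $p_j(s)>0$ for some $j\in D$.

The original proof, however, takes A3 to provide "at least as many independent equations as the number of unknowns" [Shi+22, Appendix A]. There are $R$ unknowns, and donor $j$'s equation has coefficient vector $p_j$. The hypothesis in use is therefore the following.

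**A3\*. (A3 as Used in the Original Proof)** Some $R$ of the vectors $p_j$, $j\in D$, are linearly independent.

This is exactly the condition for the left inverse in step 3 to exist. It implies both A3 and A4.

**Theorem 1.** (Causal Identifiability) *Assume A1, A2 and A3\*. There are weights $(\beta_j)_{j\in D}$, depending only on the type distributions, such that*
$$P_{1t}=\sum_{j\in D}\beta_j\,P_{jt}\qquad\text{for all }t\le T.\tag{2}$$
*In particular, Eq. 1 holds.*

Appendix A gives the proof. The next result shows that no proof can work from the printed wording alone.

**Proposition 1.** (Counting Is Not Enough) *For any number of donors $|D|\ge3$ and any $T\ge2$, there is a model that satisfies A1–A4 and has no SC weights. A second model satisfying A1–A4 has the same observed outcome distributions but a different $\tau_T$.*

**Remark 1.** Shi et al. write A3 as $|D|\ge|S|$. Following their proof, we read $|S|$ as the number of values of $S$. The counterexample also applies if $|S|$ counts variables. It applies as well if the target's equation is counted among the independent ones.

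### 3.4 Implications

**The exact condition on the donors.** The proof of Theorem 1 uses A3\* only to place $p_1$ in the span of the donors' vectors. No weaker condition on the type distributions suffices, and the printed count guarantees this one outside a null set.

**Proposition 2.**

*(a) Fix the distributions in A2. SC weights exist for every outcome mechanism satisfying A1 if and only if $p_1\in\operatorname{span}\{p_j:j\in D\}$.*

*(b) Fix $\mathcal S$ and $D$ with $|D|\ge R$. Then A3\* holds for Lebesgue-almost every choice of probability vectors $(p_j)_{j\in D}$ on $\mathcal S$.*

**Learning the weights.** Eq. 1 says that weights exist, but an analyst has to find them from the first $T_0$ periods. Let $M$ be the observed $T_0\times|D|$ matrix with entries $\mu_{jt}$, for $t\le T_0$ and $j\in D$.

**Proposition 3.** *Assume A1, A2 and $\operatorname{rank}M\ge R$. Then A3\* holds, and any weights that satisfy Eq. 1 for $t\le T_0$ satisfy Eqs. 1 and 2 for all $t\le T$. Hence $\tau_T$ is identified.*

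The rank hypothesis holds under the printed A3 whenever the columns of $M$ are linearly independent. It plays the role of the nonsingularity condition on the factors in [ADH10]; see also [NSB23, Remark 1].

## 4 Auxiliary Covariates

Let $g$ be integrable under each $P_{jt}$. Integrating it against Eq. 2 gives
$$\mathbb E_{1t}[g(X,Y(0))]=\sum_{j\in D}\beta_j\,\mathbb E_{jt}[g(X,Y(0))].\tag{3}$$
Taking $g=1$ shows that the weights sum to one.

Indicators of types and transformations of the outcome give covariates of the two kinds recommended in [Shi+22, Section 4]. That section cautions against summaries such as average age. If age is one of the causes, however, Eq. 3 shows that the weights of Theorem 1 balance its average exactly, even when the outcome is nonlinear in age. This concerns population means. It does not say whether such a covariate helps in a finite sample.

## 5 Discussion & Future Work

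The identification theorem follows from one observation: a linear relation among the groups' type distributions survives multiplication by a common factor. We have proved it under the hypothesis its original proof uses, with equality of joint laws in place of equality of means. The literal printed statement is false, and Proposition 2 gives the weakest repair in terms of the type distributions.

All of these results are exact population statements. When the donors' vectors are nearly dependent, the weights can be large and can amplify sampling error. We leave a finite-sample version of Proposition 3 to future work.

## Appendix A. Proof of Theorem 1

**Theorem 1.** *Assume A1, A2 and A3\*. There are weights $(\beta_j)_{j\in D}$, depending only on the type distributions, such that $P_{1t}=\sum_{j\in D}\beta_jP_{jt}$ and $\mu_{1t}=\sum_{j\in D}\beta_j\mu_{jt}$ for all $t\le T$.*

*Proof.* Any $R$ independent vectors span $\mathbb R^{\mathcal S}$, so by A3\* there are numbers $\beta_j$ with
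$$p_1(s)=\sum_{j\in D}\beta_j\,p_j(s)\qquad\text{for all }s\in\mathcal S.$$
For any $t$, multiplying by $P_t(u\mid s)\,P_t(dy\mid s,u)$ turns this, by A2 and A1, into
$$P_{1t}(s,u,dy)=\sum_{j\in D}\beta_j\,P_{jt}(s,u,dy).$$
Integrating $y$ against both sides gives $\mu_{1t}=\sum_{j\in D}\beta_j\mu_{jt}$. ∎

## Appendix B. Proofs of the Propositions

*Proof of Proposition 1.* Take $X=S\in\{0,1,2\}$, with $U$ empty, and $D=\{2,\dots,J\}$ with $J\ge4$. Put
$$p_1=\tfrac1{10}(3,1,6),\qquad p_j=\tfrac1{j+2}(1,j,1)\quad(j\in D).$$
In every group let $Y(0)=1$ for $t\le T_0$, let $Y(0)=S$ at time $T$, and let $Y(1)=0$.

A1 and A2 hold by construction. The set $S$ is minimal, because it is a single variable whose law in the target differs from its law in every donor. A3 holds because $|D|\ge3=R$, and A4 holds because all the probabilities are positive.

Each donor's law is symmetric about $1$, so $\mu_{jt}=1$ for all $j\in D$ and all $t$. The target has $\mu_{11}=1$ and $\mu_{1T}=13/10$. Eq. 1 would thus require both $\sum_j\beta_j=1$ and $\sum_j\beta_j=13/10$.

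For the second model, set $Y(0)=2-S$ at time $T$ and change nothing else. By symmetry, every observed outcome distribution stays the same, while $\tau_T$ changes from $-13/10$ to $-7/10$.

For Remark 1, note that the donors' vectors span the plane $\{v:v(0)=v(2)\}$ and that $p_1$ lies outside it. Counting the target, there are therefore three independent equations. ∎

*Proof of Proposition 2.* (a) If $p_1$ lies in the span, the last two sentences of the proof of Theorem 1 give Eq. 1. Otherwise, some linear functional vanishes on the span but not at $p_1$. That is, there is $f\in\mathbb R^{\mathcal S}$ with $f^\top p_j=0$ for all $j\in D$ and $f^\top p_1=1$. Under the mechanism $Y(0)=f(S)$, every donor has mean $0$ and the target has mean $1$, so Eq. 1 has no solution.

(b) Choose $R$ donors and parametrize each one's probability vector by its first $R-1$ entries. The determinant of the $R$ vectors is a polynomial in these parameters. It equals $\pm1$ when the vectors are the $R$ distinct point masses, so it is not the zero polynomial. Its zero set therefore has Lebesgue measure zero. ∎

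*Proof of Proposition 3.* Recall that $\Gamma$ is the $R\times|D|$ matrix with columns $p_j$. Suppose $\Gamma c=0$. Multiplying and integrating as in Appendix A gives $\sum_jc_j\mu_{jt}=0$ for every $t$. Thus $\ker\Gamma\subseteq\ker M$, and
$$R\ge\operatorname{rank}\Gamma\ge\operatorname{rank}M\ge R.$$
So A3\* holds and the two kernels are equal.

Choose $\beta^*$ with $\Gamma\beta^*=p_1$; by Appendix A it satisfies Eq. 1. If $\beta$ satisfies Eq. 1 for $t\le T_0$, then $\beta-\beta^*\in\ker M=\ker\Gamma$. Hence $\Gamma\beta=p_1$, and the argument of Appendix A gives Eqs. 1 and 2 for $\beta$ in every period. Such a $\beta$ exists and can be computed from observed means, so
$$\tau_T=\mathbb E[Y_{1T}(1)]-\sum_{j\in D}\beta_j\mu_{jT}$$
is a function of the observed data. ∎
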